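# Gradient Flow of a Single ReLU Neuron Can Visit a Constant Fraction of All Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of ReLU training often depend on controlling which data are activated along the trajectory. For a single neuron with nonnegative inputs, positive labels and small initialization, Lee, Sim and Ye (2022) argued that in dimension $d=2$ the weight norm increases and, as a result, no datum is reactivated. For $d=3$ they observed one reactivation numerically. We determine the worst case for every $d\ge3$: with $n\ge 4(d-1)$ data, the largest number of partitions (activation regions) visited by the flow is $(\Theta(n/d))^{d-1}$. For fixed $d$ this is a constant fraction of all partitions, and it is exponential in $d$ already for $n=6(d-1)$. The lower bound holds on noiseless data, for flows that converge to the global minimum with strictly increasing norm. We also show that, with general positive labels, the flow can follow any smooth simple arc that starts at the origin and lies in a hyperplane. Hence, for $d\geq 3$, the norm can overshoot its eventual size by any factor, any number of times.

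## 1 Introduction

The implicit bias of gradient methods is a leading explanation for the generalization of neural networks. Under the square loss, it cannot in general be described by a nontrivial regularizer, even for one ReLU neuron (Vardi and Shamir, 2021). This has led researchers to follow the trajectory itself. The data cut the parameter space into partitions, and the gradient flow is linear inside each of them. The difficulty lies in the sequence of partitions that it visits.

This sequence is short for several kinds of structured data. Activation patterns are essentially constant for orthogonal inputs (Boursier et al., 2022). They settle after an initial phase when the inputs are within angle $\pi/4$ of a teacher neuron (Chistikov et al., 2023), and they stabilize quickly for high-dimensional random inputs (Lai et al., 2026).

The closest work to ours is that of Lee, Sim and Ye (2022), who assume only nonnegative inputs and positive labels. For $d=2$ they derive a no-revisit lemma from a norm-increasing property (their Lemma 4.6 and Theorem 4.7). For $d=3$ they give a numerical example with one reactivation (Example 5.3). They also show that the flow of a *linear* neuron crosses each hyperplane at most $d$ times (Appendix F), so it visits at most $nd+1$ partitions. One might hope for a similar bound with ReLU. We know of no published lower bound that is superlinear in $n$.

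Known negative results concern other quantities, such as the number of local minima of a neuron (Auer et al., 1995; Safran and Shamir, 2016) or online gradient descent on adversarially ordered data (Chatziafratis et al., 2019). Our question is closer to the long paths known for the simplex method (Klee and Minty, 1972) and for regularization paths (Gärtner et al., 2012; Mairal and Yu, 2012). We borrow their use of one scale per dimension. We also borrow the idea of multiplying oscillations by repeated folding (Montúfar et al., 2014; Telgarsky, 2016). Here the folding has to be carried out by the training dynamics of one neuron.

Our contributions are the following.

- We show that the worst-case number of visited partitions is $(\Theta(n/d))^{d-1}$, with absolute implied constants. In fixed dimension, the bound obtained by counting all partitions is optimal up to a constant factor.
- We show that one datum can be reactivated $(\Omega(n/d))^{d-2}$ times. Both lower bounds hold together with noiseless labels, global convergence and strictly increasing norm. Thus an increasing norm does not prevent revisits outside the plane.
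- We show that a neuron in dimension $d$ can imitate any smooth gradient flow in dimension $d-1$ that converges to a nondegenerate minimum. Hence the norm-increasing property has no approximate version for $d\ge3$.

All proofs are in the Appendix. They do not use the planar results of Lee et al.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_k$ for the standard basis vectors, and $[x]_+=\max\{x,0\}$. Throughout, $m=d-1$.

**Gradient flows of single-neuron ReLU networks.** The loss is $L(w)=\frac12\sum_{i=1}^n([x_i^Tw]_+-y_i)^2$ for $w\in\mathbb R^d$. A *gradient flow* is a locally absolutely continuous curve satisfying

$$\dot w=\sum_{i}\theta_i(t)\,(y_i-x_i^Tw)\,x_i\qquad\text{for almost every }t\ge0. \tag{1}$$

The *gates* $\theta_i(t)\in[0,1]$ are measurable. They equal $1$ when $x_i^Tw>0$ (the datum is *activated*) and $0$ when $x_i^Tw<0$ (it is *deactivated*).

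This definition covers every convention for the derivative of ReLU at zero. Our results hold for all solutions, so uniqueness is not needed. Lemma A.1 gives existence, even with $\theta_i=\mathbb 1_{\{x_i^Tw>0\}}$.

A flow is *$\delta$-small* if $\|w(0)\|<\delta$ and at least one datum is activated at $w(0)$.

**Training data set.** We use the assumptions of Lee et al.

- **A1.** Every $x_i$ is nonzero and has nonnegative entries.
- **A2.** Every $y_i$ is positive.
- **A3.** The inputs span $\mathbb R^d$.

The data are *noiseless* if $y_i=x_i^Tw^*$ for some $w^*$ and all $i$. Then $w^*$ is the unique global minimizer of $L$.

**Partitions.** A *partition* is a connected component of the complement of the hyperplanes $\{w: x_i^Tw=0\}$. For $n\ge d$, the number of partitions is at most (Cover, 1965)

$$2\sum_{k=0}^{d-1}\binom{n-1}{k}\le 2\Big(\frac{en}{d-1}\Big)^{d-1}. \tag{2}$$

A datum is *reactivated $r$ times* if $x_i^Tw(t)$ has the strict signs $+,-,+,\dots,-,+$ at some $2r+1$ increasing times.

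## 3 Partitions visited by gradient flow

### 3.1 The worst case

**Theorem 3.1 (Many revisits).** Let $d\ge3$ and $K\ge1$ be integers. There exist $\delta>0$ and a noiseless data set in $\mathbb R^d$, satisfying A1–A3 and having at most $2(d-1)(K+1)$ points, such that every $\delta$-small flow

1. visits at least $K^{d-1}$ distinct partitions;
2. reactivates some datum at least $K^{d-2}$ times;
3. converges to the global minimizer; and
4. has strictly increasing norm on $[0,\infty)$.

Let $N(n,d)$ be the largest $N$ for which there exist $n$ data in $\mathbb R^d$ satisfying A1–A3, and $\delta>0$, such that every $\delta$-small flow visits at least $N$ partitions.

**Corollary 3.2.** For $d\ge3$ and $n\ge4(d-1)$,

$$\Big(\frac{n}{6(d-1)}\Big)^{d-1}\le N(n,d)\le2\Big(\frac{en}{d-1}\Big)^{d-1}.$$

In particular, $N(n,3)=\Theta(n^2)$. Taking $K=2$ in Theorem 3.1 gives $2^{d-2}$ reactivations of one datum with at most $6(d-1)$ data. The flow of a linear neuron crosses the same hyperplane at most $d$ times.

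The counts do not depend on degenerate data or on continuous time.

**Proposition 3.3 (Robustness).** Fix the data set constructed for Theorem 3.1 and the initial point of a $\delta$-small flow. From this point, statements 1 and 2 hold on all sufficiently close data sets, both for gradient flow and for gradient descent with sufficiently small step size.

### 3.2 Idea of the construction

One heavily weighted datum holds one coordinate of $w$ almost fixed. The remaining $m$ coordinates then see *affine* activation boundaries, whose directions are no longer restricted by A1. Since labels are positive, crossing a boundary changes the velocity by a nonzero jump.

**Example 3.4 (Dimension three).** Here $m=2$. Take a linear flow that moves to the right and bends upward. Place $K$ weak data across its path so that each deactivation gives a small downward kick. With suitable kicks, the path becomes a row of $K$ nearly identical parabolic dips.

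Now place $2K+1$ horizontal boundaries through the dips, using data too weak to disturb the motion. Each of these data is reactivated $K$ times. The first family records which dip the flow is in, so the flow visits order $K^2$ different partitions.

In higher dimension, the horizontal boundaries are tilted so that their kicks drive a third coordinate at a much smaller scale. That coordinate dips $K$ times during each dip of the second, and so on. Each new dimension costs $O(K)$ data and multiplies the count by $K$. The labels can be noiseless because the initial point and the teacher lie on the same side of every affine boundary.

## 4 Norm of the gradient flow

On noiseless data, $\|w(t)-w^*\|$ is nonincreasing, so $\|w(t)\|\le2\|w^*\|+\delta$. This is the argument of Vardi and Shamir (2021). Under A1–A3 alone, the trajectory is far less constrained.

**Theorem 4.1 (Imitation of gradient flows).** Let $\varphi\in C^2(\mathbb R^{d-1})$. Suppose that the solution of $\dot Z=-\nabla\varphi(Z)$, $Z(0)=0$, converges to a point where $\nabla^2\varphi$ is positive definite. For every $\varepsilon>0$ there exist a data set in $\mathbb R^d$ satisfying A1–A3, a linear isometry $\iota:\mathbb R^{d-1}\to\mathbb R^d$, and $\delta>0$ such that every $\delta$-small flow satisfies

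$$\sup_{t\ge0}\|w(t)-\iota Z(t)\|\le\varepsilon.$$

**Corollary 4.2.** The conclusion of Theorem 4.1 holds with $Z(t)=\Gamma(\ell(1-e^{-t}))$ for every smooth embedded unit-speed arc $\Gamma:[0,\ell]\to\mathbb R^{d-1}$ with $\Gamma(0)=0$.

In particular, let $d\ge3$, $k\ge1$ and $\varepsilon\in(0,1)$. There exist data satisfying A1–A3 and $\delta>0$ such that the norm of every $\delta$-small flow rises above $1$ and falls below $\varepsilon$ at least $k$ times, and eventually stays below $\varepsilon$.

## 5 Conclusion and future work

Under A1–A3 and small initialization, gradient flow can visit a constant fraction of all partitions in every fixed dimension $d\ge3$. Noiseless labels, global convergence and an increasing norm do not improve this worst case. For general positive labels, the norm can also oscillate with arbitrarily large amplitude relative to its eventual size. Extending the planar theory therefore requires further assumptions on the data, such as the angle condition of Chistikov et al.

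**Limitations.** Our data have widely separated scales, and the oscillations in Theorem 3.1 are small. We make no claim about typical data. The upper bound counts distinct partitions and not boundary crossings, so we do not know whether the order $n^{d-2}$ for reactivations is optimal.

# Appendix

## A Reduction to affine data

Write $h_i=x_i^Tw$.

**Lemma A.1 (Existence).** Under A1 and A2, equation (1) with $\theta_i=\mathbb 1_{\{h_i>0\}}$ has a global solution from every point.

*Proof.* At a given point, for $S\subset\{i:h_i=0\}$, put

$$v_S=\sum_{h_i>0}(y_i-h_i)x_i+\sum_{i\in S}y_ix_i.$$

Choose $S$ to maximize $\|v_S\|$. Comparison with $v_S\mp y_ix_i$ gives $x_i^Tv_S>0$ for $i\in S$, and $x_i^Tv_S<0$ for the other indices with $h_i=0$. Hence the linear flow of the data in $S\cup\{i:h_i>0\}$ solves (1) for a short time. The right side of (1) grows at most linearly. A solution on a bounded interval therefore has a limit at the endpoint and can be continued, so maximal solutions are global. ∎

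**Lemma A.2 (Leaving the origin).** Fix data with $y_i>0$ and $x_i^Tx_j>0$ for all $i,j$, and let $r_0=\min_i y_i/(2\|x_i\|)$.

(a) The norm of a flow strictly increases while $\|w\|\le r_0$ and some datum is activated.

(b) There is $C$ such that, for small $\delta$, every $\delta$-small flow has all data activated at some time $\tau\le C\delta$. On $[0,\tau]$ its norm is at most $C\delta$ and strictly increases.

*Proof.* If $\|w\|\le r_0$, then $y_i-h_i\ge y_i/2$ for all $i$. Part (a) follows from

$$\tfrac12\tfrac{d}{dt}\|w\|^2=\sum_i[h_i]_+(y_i-h_i).$$

In the same ball, every $h_j$ is nondecreasing. An initially activated datum $i$ thus stays activated, and $\dot h_j\ge y_ix_i^Tx_j/2>0$ for every $j$. Part (b) follows because $h_j(0)\ge-\delta\|x_j\|$ and the speed is bounded in the ball. ∎

*Affine data* are finitely many triples $(\xi_i,b_i,y_i)$, indexed by $i\geq1$, with $\xi_i\in\mathbb R^m$ and $b_i,y_i>0$. Suppose the $\xi_i$ span $\mathbb R^m$. For $\eta\in(0,1]$ and $M>0$, their *lift* consists of

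$$x_i=(\xi_i,\,b_i/\eta)\ \text{ with label }y_i,\qquad x_0=(0,M)\ \text{ with label }y_0=M\eta.$$

As $\eta\to0$, all input directions approach $\mathbf e_d$. Let $Q$ be an orthogonal map with $Q\mathbf e_d=(1,\dots,1)/\sqrt d$. For small $\eta$, independently of $M$, every $Qx_i$ has positive entries. The rotated data then satisfy A1–A3 and the hypothesis of Lemma A.2. We always take $\eta$ this small. Since (1) is equivariant under $Q$, we compute in the unrotated coordinates.

Write $w=(z,\eta\sigma)$. Then $h_i=\xi_i^Tz+b_i\sigma$ for $i\ge1$, and (1) becomes

$$\dot z=\sum_{i\ge1}\theta_i(y_i-h_i)\xi_i,\qquad \dot\sigma=\theta_0M^2(1-\sigma)+\eta^{-2}\sum_{i\ge1}\theta_i(y_i-h_i)b_i. \tag{3}$$

**Lemma A.3 (Pinning).** Fix the affine data, $\eta$ and $R$. There is $C$, independent of $M$, such that the following holds for large $M$. If $0<\sigma(0)<1$, then, as long as $\|z\|\le R$,

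$$0<\sigma<2,\qquad\|\dot z\|\le C,\qquad|1-\sigma(t)|\le e^{-M^2t}+C/M^2.$$

*Proof.* While $0<\sigma<2$, we have $\theta_0=1$, and both $\dot z$ and the last term of (3) are bounded by some $C$. For $M^2>2C$, we get $\dot\sigma>0$ when $\sigma\le1/2$ and $\dot\sigma<0$ when $\sigma\ge3/2$. So $\sigma$ stays in $(0,2)$. Variation of constants gives the last bound. ∎

## B Proofs for Section 3

### B.1 An ideal counter

We first define the system that the rescaled flow will approach. Set

$$\ell_k=(2K+2)^{2-k},\qquad g_2(r)=r(2-r)/2,\qquad g_k(r)=r\quad(k\ge3).$$

Each $g_k$ is strictly increasing on $[0,\ell_k]$. Define

$$c_{1j}=2j-2\quad(1\le j\le K),\qquad c_{kj}=g_k(j\ell_{k+1})\quad(2\le k\le m,\ 1\le j\le2K+1).$$

The *thresholds* of level $1$ are the numbers $c_{1j}$. Those of level $k\geq2$ are the negative numbers $-c_{kj}$.

Let $f(0)=f(2K+1)=0$ and $f(j)=(-1)^j$ for $1\le j\le2K$. Define continuous functions $V_1,\dots,V_m$ on $[0,2K]$, all starting from $0$, successively by

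$$V_1'=1,\qquad V_2'=V_1-(2J_1-1),\qquad V_{k+1}'=f(J_k)\quad(2\le k<m) \tag{4}$$

almost everywhere, where

$$J_1(s)=\#\{j:V_1(s)>c_{1j}\},\qquad J_k(s)=\#\{j:V_k(s)<-c_{kj}\}\quad(2\le k\le m).$$

A *$k$-dip* is an interval $[a,a+2\ell_k]$ on which $V_k(a+r)=V_k(a+2\ell_k-r)=-g_k(r)$ for $0\le r\le\ell_k$.

**Lemma B.1.** For $2\le k\le m$, there are $K^{k-1}$ $k$-dips with disjoint interiors, and $V_k\ge0$ outside them. On the open first half of each, no $V_i$ with $i<k$ is at a threshold of its level, and $(J_1,\dots,J_{k-1})$ is constant. These vectors are different for different $k$-dips.

*Proof.* On $(2j-2,2j)$ we have $J_1=j$ and $V_2'(s)=s-(2j-1)$. So the intervals $[2j-2,2j]$ are the required $2$-dips.

Assume the claim for some $k<m$. Outside the $k$-dips, $J_k=0$ and $V_{k+1}$ is constant. Divide the first half of a $k$-dip into $2K+2$ intervals of length $\ell_{k+1}$. In their interiors, $V_k$ avoids its thresholds and $J_k$ equals $0,1,\dots,2K+1$ in turn. The slopes of $V_{k+1}$ are therefore

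$$0,\,-1,\,+1,\,\dots,\,-1,\,+1,\,0.$$

Starting from $0$, the function $V_{k+1}$ makes $K$ dips, whose first halves have $J_k=1,3,\dots,2K-1$. On the second half of the $k$-dip, the slopes occur in reverse order. There $V_{k+1}\ge0$, and it ends at $0$. This proves the claim for $k+1$. ∎

On the first half of each $m$-dip, $J_m$ takes each value $0,\dots,2K+1$ on an open interval. We obtain three facts.

- **(F1)** Each $V_k$ meets its thresholds at finitely many times.
- **(F2)** There are $(2K+2)K^{m-1}$ times at which no $V_k$ is at a threshold and the vectors $(J_1,\dots,J_m)$ are pairwise different.
- **(F3)** $V_m$ is above all its thresholds at the endpoints of each of the $K^{m-1}$ $m$-dips, and below all of them at the midpoint.

### B.2 The data set

We choose $\varepsilon$ small, then $\eta$ small, then $M$ large, and finally $\delta$ small. Constants in $O(\cdot)$ depend only on $m$ and $K$.

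**A reference linear flow.** Let $\nu\in\mathbb R^m$ be the unit vector with $\nu_1=0$, $\nu_2>0$ and $\nu_k=\varepsilon^{k-1}$ for $k\ge3$. Then $\nu_2=1-O(\varepsilon^4)$. Put

$$A=4I-3\mathbf e_1\mathbf e_1^T-\mathbf e_1\nu^T-\nu\mathbf e_1^T,\qquad u^*=\tfrac13(4\mathbf e_1+\nu).$$

On the orthonormal pair $(\mathbf e_1,\nu)$, the matrix $A$ acts as $\begin{pmatrix}1&-1\\-1&4\end{pmatrix}$. On the orthogonal complement it is $4I$. Thus $\frac12I\preceq A\preceq5I$ and $Au^*=\mathbf e_1$.

Let $\gamma$ solve $\dot\gamma=A(u^*-\gamma)$ with $\gamma(0)=0$. Then $\gamma=\alpha\mathbf e_1+\beta\nu$, where

$$\dot\alpha=1-\alpha+\beta,\qquad \dot\beta=\alpha-4\beta.$$

These functions do not depend on $\varepsilon$. Near zero, $\alpha\sim t$ and $\beta\sim t^2/2$. Fix an absolute constant $T\in(0,1)$ such that

$$\alpha<0<\beta\ \text{ on }[-T,0),\qquad\dot\alpha\ge\tfrac12\ \text{ and }\ |\dot\beta|\le\tfrac13\dot\alpha\ \text{ on }[-T,0]. \tag{5}$$

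Set $u^\circ=\gamma(-T)$, $z^*=u^*-u^\circ$ and $R=2\|z^*\|+3$. Note that $R$ is an absolute constant. We also use the translated coordinate $u=z+u^\circ$.

**Switches.** For each $c_{kj}$ we introduce one datum, called a *switch*. Let $\Delta_j=f(j)-f(j-1)$. In $\mathbb R^m$, with the convention $\mathbf e_{m+1}=0$, define

$$a_{1j}=5\mathbf e_2-\mathbf e_1,\qquad a_{kj}=\mathbf e_k-\Delta_j\mathbf e_{k+1}\quad(k\ge2).$$

Let $\kappa_{11}=1/5$, let $\kappa_{1j}=2/5$ for $j\ge2$, and let $\kappa_{kj}=1$ for $k\ge2$. Put

$$\pi_{kj}(u)=a_{kj}^Tu+\varepsilon^kc_{kj},\qquad\omega_{kj}=\frac{\varepsilon^k\kappa_{kj}}{a_{kj}^Tu^*}.$$

We have $a_{1j}^Tu^*=(5\nu_2-4)/3$. For $k\ge2$, we have $3a_{kj}^Tu^*=a_{kj}^T\nu=\nu_k(1+O(\varepsilon))$. Hence, for small $\varepsilon$,

$$a_{kj}^Tu^*\ge\varepsilon^{k-1}/4,\qquad0<\omega_{kj}\le4\varepsilon. \tag{6}$$

Since $a_{kj}^T\mathbf e_1\le0<a_{kj}^T\nu$, (5) gives

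$$\pi_{kj}(\gamma(t))>0\qquad(-T\le t<0). \tag{7}$$

The switch $(k,j)$ is the affine datum

$$\xi=\sqrt{\omega_{kj}}\,a_{kj},\qquad b=\sqrt{\omega_{kj}}\,\pi_{kj}(u^\circ),\qquad y=\sqrt{\omega_{kj}}\,\pi_{kj}(u^*).$$

By (6) and (7), $b$ and $y$ are positive, and $\xi,b=O(\sqrt\varepsilon)$. Also $y=\xi^Tz^*+b$.

**Base data.** Define

$$A_0=A-\sum_{\text{switches}}\xi\xi^T=A+O(\varepsilon),\qquad\rho=\sum_{\text{switches}}b\,\xi=O(\varepsilon).$$

Let $\mu_1,\dots,\mu_{m+1}$ be the vertices of a regular simplex with $\sum\mu_i=0$ and $\sum\mu_i\mu_i^T=I$. Add the $m+1$ *base data*

$$\xi_i=A_0^{1/2}\mu_i,\qquad b_i=B-\xi_i^TA_0^{-1}\rho,\qquad y_i=\xi_i^Tz^*+b_i.$$

Here $B$ is independent of $\varepsilon$ and so large that $b_i>2R\|\xi_i\|$. The base vectors span $\mathbb R^m$ and their labels are positive. They are activated whenever $\|z\|\le R$ and $\sigma\ge1/2$.

Summing over all affine data gives

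$$\sum_{i\ge1}\xi_i\xi_i^T=A,\qquad\sum_{i\ge1}b_i\xi_i=0. \tag{8}$$

Our data set is the lift of these data. It is noiseless, with $w^*=(z^*,\eta)$. Its size is

$$1+(m+1)+K+(m-1)(2K+1)\le2m(K+1).$$

### B.3 Proof of Theorem 3.1

By Lemma A.2, we may shift time and assume that all data are activated at time $0$. The norm $\|w(0)\|$ can still be made as small as we wish, so we may assume $0<\sigma(0)\le1/2$ and $\|w(0)\|\le1$. Noiselessness gives

$$\tfrac12\tfrac d{dt}\|w-w^*\|^2=-\sum_i\theta_i\,\big(x_i^T(w-w^*)\big)^2\le0. \tag{9}$$

Thus $\|z\|\le2\|w^*\|+1\le R$ at all times, and Lemma A.3 applies on $[0,\infty)$. In particular $0<\sigma<2$, so $\|\dot z\|=O(1)$ by (3).

**Step 1: the linear phase.** Let $T_1=T-\varepsilon^{m+1}$. While all data are activated, (8) decouples (3), and its solution is

$$u(t)=\gamma(t-T)+e^{-At}z(0),\qquad\sigma(t)=1-(1-\sigma(0))e^{-\lambda t}, \tag{10}$$

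where $\lambda=M^2+\eta^{-2}\sum b_i^2$. We show that all data stay activated along the curve (10) on $[0,T_1]$. This is clear for $x_0$. For $i\ge1$, the bound $\|\dot z\|\le5R$ along (10) gives

$$h_i(t)\ge h_i(0)-5R\|\xi_i\|t+\tfrac12b_i(1-e^{-\lambda t}).$$

Choose $t_0\in(0,T_1)$, independently of $M$ and $\delta$, with $5R\|\xi_i\|t_0\le b_i/4$ for all $i\ge1$. For large $M$, concavity gives $1-e^{-\lambda t}\ge t/(2t_0)$ on $[0,t_0]$. Hence $h_i(t)\ge h_i(0)>0$ there.

On $[t_0,T_1]$, as $M\to\infty$ and $w(0)\to0$, the function $h_i$ converges uniformly to $\xi_i^T(\gamma(t-T)-u^\circ)+b_i$. This limit is positive, by (7) for the switches and by the choice of $B$ for the base data. So every flow under consideration equals (10) on $[0,T_1]$.

Take $M$ large and $\delta$ small enough that $\|z(0)\|\le\varepsilon^{m+1}$ and, by Lemma A.3,

$$|1-\sigma(t)|\le\varepsilon^{m+1}\qquad(t\ge T_1). \tag{11}$$

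Then $u(T)=O(\varepsilon^{m+1})$. Moreover, $x_0$ and the base data stay activated forever. They span $\mathbb R^d$, so (9) gives exponential convergence to $w^*$. This proves statement 3.

**Step 2: the counting phase.** Put $\chi_{kj}=1-\theta_{kj}$. For $t\ge T_1$, equations (3), (8) and (11) give

$$\dot u=\mathbf e_1-Au-\sum_{k,j}\chi_{kj}\,\varepsilon^k\kappa_{kj}\Big(1-\frac{a_{kj}^Tu}{a_{kj}^Tu^*}\Big)a_{kj}+O(\varepsilon^{m+1}). \tag{12}$$

The preactivation of switch $(k,j)$ is $\sqrt{\omega_{kj}}\,\big(\pi_{kj}(u)+O(\varepsilon^{m+1})\big)$.

Rescale by

$$U_k(s)=\varepsilon^{-k}u_k(T+\varepsilon s),\qquad0\le s\le2K.$$

Then $U(0)=O(\varepsilon)$ and $U_k'=\varepsilon^{1-k}\dot u_k$. The terms of (12) rescale as follows.

- The first coordinate of $\mathbf e_1-Au$ is $1-u_1+\nu^Tu=1+O(\varepsilon\|U\|)$.
- For $k\ge2$, its $k$-th coordinate is $\nu_ku_1-4u_k$. This contributes $\nu_k\varepsilon^{2-k}U_1-4\varepsilon U_k$ to $U_k'$. The contribution is $U_1+O(\varepsilon\|U\|)$ for $k=2$, and $O(\varepsilon\|U\|)$ for $k\ge3$.
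- We have $a_{kj}^Tu=O(\varepsilon^k\|U\|)$, so the ratio in (12) is $O(\varepsilon\|U\|)$ by (6). A switch of level $k$ affects only $U_k'$, at order $\varepsilon$, and $U_{k+1}'$, at order one.

Consequently, up to errors $O(\varepsilon(1+\|U\|))$,

$$U_1'=1,\qquad U_2'=U_1-\chi_{11}-2\sum_{j\ge2}\chi_{1j},\qquad U_{k+1}'=\sum_j\Delta_j\chi_{kj}\quad(2\le k<m). \tag{13}$$

Grönwall's inequality gives $\|U\|=O(1)$, so these errors are $O(\varepsilon)$. The preactivations of the switches have the signs of

$$c_{1j}-U_1+O(\varepsilon)\quad(k=1),\qquad U_k+c_{kj}+O(\varepsilon)\quad(k\ge2). \tag{14}$$

Take any sequence $\varepsilon\to0$ and any corresponding sequence of flows. We prove by induction on $k$ that $U_k\to V_k$ uniformly. For $k=1$ this follows from (13).

Suppose it holds for some $k<m$. By (14) and (F1), $\chi_{kj}$ converges almost everywhere to $\mathbb 1_{\{V_1>c_{1j}\}}$ if $k=1$, and to $\mathbb 1_{\{V_k<-c_{kj}\}}$ if $k\ge2$. Since $\sum_{j\le J}\Delta_j=f(J)$, the right side of the equation for $U_{k+1}'$ in (13) converges boundedly, almost everywhere, to that for $V_{k+1}'$ in (4). Dominated convergence completes the induction.

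The sequence of flows was arbitrary, so the convergence is uniform over all flows under consideration. For small $\varepsilon$, the signs (14) at the finitely many times in (F2) and (F3) are therefore the strict signs given by $V$. All other data are activated at these times. Now (F2) proves statement 1, and (F3) proves statement 2. In the original time variable, all these times are less than $2$.

**Step 3: the norm on $[0,T_1]$.** Let $v=A(z^*-z)$. For a vector $q\in\mathbb R^m$, write $q_\perp=(0,q_2,\dots,q_m)$. Define the convex cones

$$\mathcal K_c=\{q:\|q_\perp\|\le c\,q_1\}.$$

If $q,q'\in\mathcal K_c$, then $q^Tq'\ge(1-c^2)q_1q_1'$.

By (5) and (10), for small $\delta$ we have on $[0,T_1]$

$$\dot z=v,\qquad v_1\ge\tfrac14,\qquad\|v_\perp\|<\tfrac12v_1.$$

Hence $z(t)-z(0)$ lies in $\mathcal K_{1/2}$ and has first coordinate at least $t/4$. Since $\sigma\dot\sigma>0$,

$$\tfrac12\tfrac d{dt}\|w\|^2\ge z^T\dot z\ge\tfrac3{64}t-5R\|z(0)\|.$$

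This is positive after a time $O(\|z(0)\|)$. Before that time, $\|w\|\le r_0$ if $\delta$ is small, and Lemma A.2(a) applies. We also record that, for small $\varepsilon$ and $\delta$,

$$z(T_1)\in\mathcal K_{2/3},\qquad z_1(T_1)\ge T/5. \tag{15}$$

**Step 4: the norm on $[T_1,\infty)$.** Let $\zeta=1-\sigma$ and $G=\eta^2M^2\zeta$. Equation (3) reads

$$\dot z=H(z^*-z)+\zeta p,\qquad\dot G=-\Lambda G-M^2p^T(z^*-z),$$

where

$$H=\sum_{i\ge1}\theta_i\xi_i\xi_i^T,\qquad p=\sum_{i\ge1}\theta_ib_i\xi_i,\qquad\Lambda=M^2+\eta^{-2}\sum_{i\ge1}\theta_ib_i^2.$$

Only switches can have $\theta_i\neq1$, so (8) gives $H=A+O(\varepsilon)$ and $p=O(\varepsilon)$. Take $M$ so large that $M\ge3$, $\eta M\ge1$ and $\Lambda\le2M^2$.

We claim that, for all $t\ge T_1$,

$$v_1>0,\qquad\|v_\perp\|<\tfrac12v_1,\qquad|G|<\sqrt\varepsilon\,v_1. \tag{16}$$

At $T_1$ this holds for large $M$, by Step 3 and the bound $|G(T_1)|\le M^2e^{-M^2T_1}$ from (10). While (16) holds, $\|z^*-z\|$ and $|\zeta|$ are $O(v_1)$. Therefore

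$$\dot z=v+O(\varepsilon v_1),\qquad\dot G=-\Lambda G+O(\varepsilon M^2v_1). \tag{17}$$

From $\dot v=-A\dot z$ we obtain

$$\dot v_1=-v_1+\nu^Tv_\perp+O(\varepsilon v_1),\qquad\dot v_\perp=v_1\nu-4v_\perp+O(\varepsilon v_1).$$

In particular, $|\dot v_1|\le(\frac32+O(\varepsilon))v_1$, so $v_1$ cannot reach zero in finite time. At the other two boundaries of (16), the estimates give, respectively,

$$\tfrac d{dt}\big(\|v_\perp\|-\tfrac12v_1\big)\le\big(1-2+\tfrac34+O(\varepsilon)\big)v_1<0,$$

$$\tfrac d{dt}\big(|G|-\sqrt\varepsilon\,v_1\big)\le\big(-M^2\sqrt\varepsilon+O(\varepsilon M^2)+2\sqrt\varepsilon\big)v_1<0.$$

These bounds hold for all values of the switch gates and remain negative near the boundaries. The relevant difference would thus be decreasing just before it first reached zero from below, which is impossible. This proves (16).

By (16) and (17), $\dot z\in\mathcal K_{2/3}$ and $\dot z_1\ge v_1/2$. With (15), this gives $z(t)\in\mathcal K_{2/3}$ and $z_1(t)\ge T/5$. Hence $z^T\dot z\ge Tv_1/18$. Also $\eta^2\dot\sigma=-\dot G/M^2=O(\sqrt\varepsilon\,v_1)$. For small $\varepsilon$ we conclude that, almost everywhere,

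$$\tfrac12\tfrac d{dt}\|w\|^2=z^T\dot z+\eta^2\sigma\dot\sigma\ge\big(T/18-O(\sqrt\varepsilon)\big)v_1>0.$$

Together with Step 3 and Lemma A.2(b), this proves statement 4. ∎

### B.4 Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* The upper bound is (2). For the lower bound, apply Theorem 3.1 with $K=\lfloor n/(2m)\rfloor-1$. Since $n\ge4m$, we have $K\ge1$ and $K\ge n/(6m)$. To obtain exactly $n$ data, replace one datum $(x,y)$ by a suitable number $r$ of copies of $(x/\sqrt r,y/\sqrt r)$. This changes neither the partitions nor the set of flows. ∎

*Proof of Proposition 3.3.* Suppose not. Then there are data sets converging to the given one, with trajectories that violate statement 1 or 2. Each trajectory is a flow or a linearly interpolated gradient descent path, with step sizes tending to zero.

By linear growth, these curves are uniformly bounded and uniformly Lipschitz on $[0,2]$. Pass to a subsequence along which the curves converge uniformly and their gates converge weakly-$*$ in $L^\infty$. Wherever a limiting preactivation is nonzero, its gates are eventually equal to the corresponding value $0$ or $1$. So the limiting gates are admissible, and the limit solves the integral form of (1) on $[0,2]$.

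By Lemma A.1, the limit extends to a $\delta$-small flow. By Step 2, statements 1 and 2 for this flow are witnessed by finitely many strict inequalities at times less than $2$. These inequalities also hold far along the subsequence, at the nearest iterates in the discrete case. This is a contradiction. ∎

## C Proofs for Section 4

*Proof of Theorem 4.1.* Assume $\varepsilon<1$. Let $R=1+\sup_t\|Z(t)\|$ and $Z_\infty=\lim_{t\to\infty} Z(t)$.

**Step 1: stability.** We claim that there is $\varepsilon'>0$ with the following property. Suppose that an absolutely continuous curve $z$ satisfies $\|z\|\le\varepsilon'$ up to some time $\tau\le\varepsilon'$. Suppose that afterwards $\|\dot z+\nabla\varphi(z)\|\le\varepsilon'$ almost everywhere, as long as $\|z\|\le R$. Then $\|z-Z\|\le\varepsilon/2$ at all times.

To see this, choose $r\in(0,\varepsilon/4]$ and $c>0$ such that

$$(z-Z_\infty)^T\nabla\varphi(z)\ge c\|z-Z_\infty\|^2\qquad\text{when }\|z-Z_\infty\|\le r.$$

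For $\varepsilon'<cr$, the curve cannot leave this ball after time $\tau$. Choose $T_0>1$ with $\|Z(t)-Z_\infty\|\le r/2$ for $t\ge T_0$. For small $\varepsilon'$, Grönwall's inequality gives $\|z-Z\|\le r/2$ on $[0,T_0]$. Afterwards both curves stay in the ball, which proves the claim.

**Step 2: approximating the vector field.** Call a vector field $F$ on $\{\|z\|\le R\}$ *attainable* if, for each $\varepsilon'>0$, there are affine data such that

$$\Big\|\sum_{i\ge1}\theta_i(y_i-h_i)\xi_i-F(z)\Big\|\le\varepsilon'$$

for all $\|z\|\le R$, all $\sigma$ in some neighborhood of $1$, and all admissible gates. Sums and uniform limits of attainable fields are attainable.

We show that $-\nabla\varphi$ is attainable. Polynomials are dense in $C^1$ on the ball, and powers of linear forms span the polynomials. It therefore suffices to treat $F(z)=\psi(a^Tz)a$, where $\psi$ is a polynomial and $\|a\|=1$.

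Write $x=a^Tz$. For $\lambda,c,\kappa>0$, the affine datum $(\pm\lambda a,\ \lambda c,\ \kappa/\lambda)$ contributes

$$\pm\theta\,\big(\kappa-\lambda^2(\pm x+c\sigma)\big)\,a,$$

where $\theta$ is the gate of $\pm x+c\sigma$. For $\sigma$ near $1$, this provides three kinds of coefficients of $a$.

- With $c=3R$ and $\lambda\to0$, we obtain any constant $\pm\kappa$.
- With $c=3R$ and $\lambda$ fixed, we obtain $-\lambda^2x$ plus a constant, with an error that vanishes as $\sigma\to1$.
- With any $c>0$ and $\lambda\to0$, we obtain an upward step of height $\kappa$ at $x=\mp c\sigma$, plus a constant.

Choose $\lambda_0$ so that $\psi(x)+\lambda_0^2x$ is strictly increasing on $[-R,R]$. Approximate this function within $\varepsilon'/4$ by a staircase whose upward steps have heights at most $\varepsilon'/4$ and lie at distinct nonzero points. Use one datum for each step, one for $-\lambda_0^2x$, and one to correct the constant.

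If $\sigma$ is close enough to $1$, then at each $x$ at most one step is affected by the shift of its location or by an undetermined gate. This costs at most $\varepsilon'/4$. The remaining errors can be made arbitrarily small. Hence $F$ is attainable.

**Step 3: lifting.** Choose affine data that approximate $-\nabla\varphi$ within the tolerance $\varepsilon'$ of Step 1. By including negligible data of the first kind, we may assume that the $\xi_i$ span $\mathbb R^m$. Lift them with a sufficiently small $\eta\le\varepsilon/4$, and put $\iota z=Q(z,0)$.

By Lemma A.2, a $\delta$-small flow reaches $0<\sigma<1$ after a time and a displacement that both vanish with $\delta$. By Lemma A.3, during a further time $1/M$ the vector $z$ moves by at most $C/M$. From then on, $|1-\sigma|\le e^{-M}+C/M^2$ as long as $\|z\|\le R$.

For large $M$ and then small $\delta$, Step 1 applies and gives $\|z-Z\|\le\varepsilon/2$ at all times. Finally, $|\eta\sigma|\le2\eta\le\varepsilon/2$. ∎

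*Proof of Corollary 4.2.* Extend $\Gamma$ slightly beyond both endpoints. In a tubular neighborhood, let $s(z)$ be the arc-length parameter of the nearest point of the extended arc, and let $D(z)$ be the distance to that point. Put

$$\varphi=\tfrac12(\ell-s)^2+\tfrac12D^2$$

near $\Gamma([0,\ell])$, and extend it to $\mathbb R^m$ with a smooth cutoff. On the arc, $-\nabla\varphi=(\ell-s)\Gamma'(s)$. Hence its gradient flow from $0$ is $\Gamma(\ell(1-e^{-t}))$. The Hessian at $\Gamma(\ell)$ is the identity, so Theorem 4.1 applies.

For the last statement, use $m\ge2$ to choose a smooth simple planar arc from the origin that goes out to radius $2$ and returns to radius $\varepsilon/2$ a total of $k$ times, ending at that radius. A polar graph with increasing angle does this. Apply the first statement with accuracy $\varepsilon/4$. ∎
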